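\documentclass{llncs}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RG}{\R_\Gamma}
\newcommand{\sse}{\subseteq}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\PGd}{\mathrm{PG}_{\delta}}
\newcommand{\PFs}{\mathrm{PF}_{\sigma}}

\begin{document}
\title{On local monitoring of $\Gamma$-infinite traces:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

In a distributed system no participant observes a whole execution. A
process knows its own actions, together with what it has learned by
synchronizing with others. If a property is to be checked while the
system runs, then the verdict has to rest on such partial knowledge.

For sequential systems the relevant notion goes back to Pnueli and
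Zaks~\cite{PZ06}: a property is \emph{monitorable} if every finite
execution can be continued to one that settles it, positively or
negatively. Monitorability has a topological meaning, and in a complete
metric space all sets in $G_\delta\cap F_\sigma$ are monitorable, see
Diekert and Leucker~\cite{DL14} and also~\cite{DMW15}. For distributed
systems, executions are Mazurkiewicz traces and the knowledge of a
process is a \emph{prime} trace. Building on the local safety properties
of Diekert and Gastin~\cite{DG09}, Diekert and Muscholl~\cite{DM12}
introduced \emph{locally monitorable} languages. Their main theorem
concerns $\Gamma$-infinite traces. These are traces with a connected
alphabet in which the processes of a given set $\Gamma$ act forever and
every event is seen by one of them. The theorem says that a set of such
traces is locally monitorable if both the set and its complement are
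countable unions of prime-closed sets. Moreover, the sets of this kind
form a Boolean algebra that contains the prime-open and the prime-closed
sets.

We give a simpler proof of this theorem, using only the definitions. The
proof in~\cite{DM12}, which is the only one we know of, describes closed
sets by suprema of coherent sets. It then builds four interleaved
sequences of primes, under side conditions that keep the limit
$\Gamma$-infinite. We replace the first part by the remark that the
$k$-th action of a process has exactly one past. For the second part we
fix one word $z$ in advance. Appending $z$ makes any finite execution
prime, and appending it infinitely often makes the limit
$\Gamma$-infinite. What is left is the familiar argument for
$\omega$-words, with a single sequence.

Two ingredients are borrowed. The argument for $\omega$-words is the
nested construction from Baire's category theorem, which also underlies
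the proof in~\cite{DM12}. The word $z$ is a walk through the dependence
graph, a device known from the combinatorics of trace monoids; see the
hat lemma of Abbes and Mairesse~\cite{AM15} and the linking executions
of~\cite{AMC20}. We prove all that we need of both.

At the end we answer two questions of~\cite{DM12} on connectedness. Over
a connected alphabet the traces themselves need not be assumed connected,
whereas an alphabet with two components yields a counterexample.

\section{Preliminaries}

We fix a finite alphabet $\Sigma$, a finite set $\Proc$ of processes, and
for each $a\in\Sigma$ a non-empty set $\dom(a)\sse\Proc$. If
$\alpha\in\dom(a)$, then $a$ is a \emph{letter of $\alpha$}. Two letters
are \emph{dependent} if they have a process in common. A set
$A\sse\Sigma$ is \emph{connected} if the dependence graph on $A$ is
connected.

A finite or infinite word $a_0a_1\cdots$ defines a labeled partial order
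on its positions, called \emph{events}. It is the least order that puts
$i$ below $j$ whenever $i<j$ and $a_i,a_j$ are dependent. Up to
isomorphism, these orders are the \emph{real traces}~\cite{DR95}. They
form the set $\R$, and we use words to denote them. A trace $t$ is a
\emph{prefix} of $x$, written $t\le x$, if it is isomorphic to a
downwards-closed part of $x$. For finite $t$ this means that $x=ty$ for
some word $y$, and $t\R$ is the set of these traces $x$. Every finite
prefix of the trace $a_0a_1\cdots$ is a prefix of some $a_0\cdots a_n$.

A finite trace is \emph{prime} if it has exactly one maximal event. The
\emph{past} of an event $e$ is the prime prefix formed by $e$ and the
events below it. For $X\sse\R$ we write $\P(X)$ for the set of prime
prefixes of traces in $X$. An \emph{$\alpha$-event} is an event labeled
by a letter of $\alpha$. The $\alpha$-events of a trace form a chain, so
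the $k$-th $\alpha$-event of a prefix of $x$ is also the $k$-th
$\alpha$-event of $x$.

Let $\es\neq\Gamma\sse\Proc$ be fixed. A \emph{$\Gamma$-event} is an
$\alpha$-event for some $\alpha\in\Gamma$. The following notions are those
of~\cite[Sec.~5]{DM12}.

\begin{definition}\label{def:inf}
A trace $x$ is \emph{$\Gamma$-infinite} if
\begin{enumerate}
\item[(i)] it has infinitely many $\alpha$-events for each
  $\alpha\in\Gamma$,
\item[(ii)] it is a product $x_0x_1\cdots$ of finite traces whose maximal
  events are all $\Gamma$-events, and
\item[(iii)] the set of its letters is connected.
\end{enumerate}
These traces form the set $\RG$. For a finite trace $t$ we put
$[t]=t\R\cap\RG$.
\end{definition}

\begin{definition}\label{def:top}
Let $L\sse\RG$ and $L^c=\RG\sm L$.
\begin{enumerate}
\item $L$ is \emph{prime-open} if it is a union of sets $[p]$ with $p$
  prime, and \emph{prime-closed} if $L^c$ is prime-open.
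\item $L\in\PFs$ if $L$ is a countable union of prime-closed sets, and
  $L\in\PGd$ if $L^c\in\PFs$.
\item $L$ is \emph{locally monitorable} if for every $s\in\P(\RG)$ there
  is some $t\in\P(\RG)$ with $s\le t$ such that $[t]\sse L$ or
  $[t]\sse L^c$.
\end{enumerate}
\end{definition}

Note that $\es$ and $\RG$ are both prime-open, and that intersections of
prime-closed sets are prime-closed. The \emph{locally safety languages}
of~\cite{DM12} are prime-closed sets that are in addition recognizable.
Recognizability plays no role below.

\section{Safety languages}

Over $\omega$-words, every open set is a countable union of closed sets
because the words of a given length partition the space. For traces we
measure length on a single process.

\begin{lemma}\label{lem:open}
Every prime-open subset of $\RG$ is in $\PFs$.
\end{lemma}

\begin{proof}
For $\alpha\in\Gamma$ and $k\ge1$ consider the primes $q$ whose maximal
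event is their $k$-th $\alpha$-event. By~(i), each $x\in\RG$ has exactly
one of them as a prefix, namely the past of its own $k$-th
$\alpha$-event. Hence the complement of one such set $[q]$ is the union
of the others, and $[q]$ is prime-closed.

Now let $U$ be prime-open and $x\in[p]\sse U$ with $p$ prime. By~(ii),
the maximal event of $p$ is equal to or below some $\Gamma$-event of $x$.
The past $q$ of that event satisfies $x\in[q]\sse[p]\sse U$. So $U$ is a
union of prime-closed sets $[q]$, and there are only countably many
primes.\qed
\end{proof}

Some sets of the form $[q]$ were already observed to be prime-closed
in~\cite[Ex.~3]{DM12}.

\section{Local monitoring}

A \emph{tour} of $A\sse\Sigma$ is a word over $A$ that contains every
letter of $A$ and in which consecutive letters are dependent. If $A$ is
connected, then it has a tour ending in any prescribed letter of $A$.

\begin{lemma}\label{lem:tour}
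Assume $\RG\neq\es$, and let $A$ be the set of letters that occur in
traces of $\RG$. There is a word $z\in A^+$ such that for all
$u,u_0,u_1,\ldots\in A^*$ we have
\[ uz\in\P(\RG) \qquad\text{and}\qquad u_0z\,u_1z\,u_2z\cdots\in\RG\,. \]
\end{lemma}

\begin{proof}
Fix $\alpha\in\Gamma$. The alphabet of each trace in $\RG$ is connected
and contains a letter of $\alpha$. Since the letters of $\alpha$ are
pairwise dependent, $A$ is connected. Let $z$ be a tour of $A$ ending in
a letter of $\alpha$.

In $uz$ the events of $z$ form a chain, and each event of $u$ is below an
event of $z$ with the same label. So $uz$ is prime, and its maximal event
is an $\alpha$-event. Thus $(u_0z)(u_1z)\cdots$ satisfies~(ii). Its
letters are those of $A$, and each occurs infinitely often, which
gives~(iii) and~(i). Finally, $uz\le uz^\omega\in\RG$.\qed
\end{proof}

We can now prove the theorem of Diekert and
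Muscholl~\cite[Thm.~6]{DM12}.

\begin{theorem}\label{thm:main}
Let $\es\neq\Gamma\sse\Proc$.
\begin{enumerate}
\item The subsets of $\RG$ in $\PGd\cap\PFs$ form a Boolean algebra, which
  includes the prime-open and the prime-closed sets.
\item Every $L\sse\RG$ in $\PGd\cap\PFs$ is locally monitorable.
\end{enumerate}
\end{theorem}

\begin{proof}
The class $\PFs$ is closed under union. It is closed under finite
intersection because
$\bigcup_iF_i\cap\bigcup_jF'_j=\bigcup_{i,j}(F_i\cap F'_j)$. It contains
the prime-closed sets by definition and the prime-open ones by
Lem.~\ref{lem:open}. As $\PGd\cap\PFs$ consists of the sets $L$ with
$L,L^c\in\PFs$, the first claim follows.

For the second claim write $L=\bigcup_nF_{2n}$ and
$L^c=\bigcup_nF_{2n+1}$ with all $F_n$ prime-closed. Let $s\in\P(\RG)$,
and take $A$ and $z$ from Lem.~\ref{lem:tour}. It suffices to find $n$
and $t\in\P(\RG)$ with $s\le t$ and $[t]\sse F_n$.

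Start with $t_0=s$. If $[t_n]\sse F_n$, we stop and take $t=t_n$.
Otherwise there is a trace $t_ny\in\RG\sm F_n$, where $y\in A^\omega$.
Since $F_n$ is prime-closed, $t_ny$ has a finite prefix $p$ with
$[p]\cap F_n=\es$. Choose a finite prefix $u_n$ of the word $y$ with
$p\le t_nu_n$, and put
\[ t_{n+1}=t_nu_nz\,. \]
Then $[t_{n+1}]\cap F_n=\es$, and $t_{n+1}\in\P(\RG)$ by
Lem.~\ref{lem:tour}.

Suppose that we never stop. By Lem.~\ref{lem:tour} the trace
$s\,u_0z\,u_1z\cdots$ belongs to $\RG$. It lies in every $[t_{n+1}]$,
hence in no $F_n$. This is impossible, since the $F_n$ cover $\RG$.\qed
\end{proof}

\begin{remark}
In~\cite{DM12} the first claim is derived from Lem.~5 there, which uses
the description of the prime closure in Lem.~1 there. The second claim is
obtained by running the proof of Thm.~5 there again, with constraints on
maximal events and alphabets. In each round, and for each of the two
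languages, that proof picks a prime witness, joins it with the current
prime by coherence, and extends the result to a new prime. Here all these
steps are replaced by the concatenation $t_nu_nz$. No closure operator,
coherent set or supremum is needed, and the limit is $\Gamma$-infinite
whatever the words $u_n$ are.
\end{remark}

\section{Other sets of traces}

This section is not needed for Thm.~\ref{thm:main}.
Def.~\ref{def:top} makes sense with any $X\sse\R$ in place of $\RG$, and
we then speak of notions \emph{relative to $X$}. Let $\RG'$ be the set of
traces that satisfy~(i) and~(ii), but not necessarily~(iii). Diekert and
Muscholl ask whether the second claim of Thm.~\ref{thm:main} holds
relative to $\RG'$ \cite[Rem.~5]{DM12}.

They also prove the following for connected $\Sigma$ \cite[Thm.~5]{DM12}.
If $\R=L_1\cup\cdots\cup L_m$ and each $L_i$ is a countable union of
prime-closed sets relative to $\R$, then every prime has a common
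extension with a prime $t$ such that $t\R\sse L_i$ for some $i$. They ask
whether this holds for arbitrary $\Sigma$ \cite[Rem.~3]{DM12}.

\subsection{Disconnected case}

In general the answer to both questions is negative.

\begin{example}
Let $\Gamma=\Proc=\{\alpha,\beta\}$ and $\Sigma=\{a_0,a_1,b_0,b_1\}$, with
$\dom(a_i)=\{\alpha\}$ and $\dom(b_j)=\{\beta\}$. The four sets
\[ F_{ij}=\R\sm(a_{1-i}\R\cup b_{1-j}\R) \qquad (i,j\in\{0,1\}) \]
are prime-closed relative to $\R$, and they cover $\R$. A trace of $\RG'$
lies in exactly one of them, given by the first letters $a_i$ and $b_j$
of the two processes. Put $L_1=F_{00}\cup F_{11}$ and
$L_2=F_{01}\cup F_{10}$.

A prime $t$ involves only one process. By symmetry we may assume that $t$
begins with $a_i$. Then $t(a_0b_i)^\omega\in L_1\sm L_2$ and
$t(a_0b_{1-i})^\omega\in L_2\sm L_1$, and both traces are in $\RG'$. So no
prime $t$ satisfies $t\R\sse L_1$ or $t\R\sse L_2$. Moreover, relative to
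$\RG'$ the set $L_1\cap\RG'$ is in $\PGd\cap\PFs$, but it is not locally
monitorable.
\end{example}

This alphabet has two components. The example therefore also corrects the
assertion in~\cite[Rem.~3]{DM12} that two components can be allowed.

\subsection{Connected case}

The proof of Thm.~\ref{thm:main} does not use that $p$ is prime, and it
uses little about $\RG$. Call $F\sse\R$ \emph{Scott-closed} if every
$x\notin F$ has a finite prefix $p$ with $p\R\cap F=\es$. Prime-closed
sets relative to $\R$ are Scott-closed.

\begin{proposition}\label{prop:gen}
Let $\Sigma\neq\es$ be connected, let $z$ be a tour of $\Sigma$, and let
$X\sse\R$ contain all traces $u_0z\,u_1z\cdots$ with $u_n\in\Sigma^*$.
Assume that $X$ is covered by Scott-closed sets $F_0,F_1,\ldots$ Then for
every prime $s$ there are $n\ge 0$ and $t\in\P(X)$ with $s\le t$ and
$t\R\cap X\sse F_n$.
\end{proposition}

\begin{proof}
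As in Lem.~\ref{lem:tour}, $uz$ is prime for all $u\in\Sigma^*$. Every
prime $t$ is in $\P(X)$, because $tz^\omega\in X$. Start with $t_0=s$.
As long as there is a trace $t_ny\in X\sm F_n$, choose a finite prefix
$u_n$ of the word $y$ with $t_nu_n\R\cap F_n=\es$, and put
$t_{n+1}=t_nu_nz$. This must stop, since otherwise $s\,u_0z\,u_1z\cdots$
would be in $X$ but in no $F_n$.\qed
\end{proof}

For $X=\R$ we recover~\cite[Thm.~5]{DM12}. We also see that
condition~(iii) can be dropped over a connected alphabet.

\begin{corollary}
Let $\Sigma$ be connected. Relative to $\RG'$, every set in
$\PGd\cap\PFs$ is locally monitorable.
\end{corollary}

\begin{proof}
We may assume $\RG'\neq\es$, so that every process of $\Gamma$ has a
letter. Let $z$ be a tour of $\Sigma$ ending in a letter of some
$\alpha\in\Gamma$. As in Lem.~\ref{lem:tour}, all traces
$u_0z\,u_1z\cdots$ satisfy~(i) and~(ii). The given set and its complement
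in $\RG'$ are countable unions of sets $F_n\cap\RG'$ with $F_n$
Scott-closed. Now apply Prop.~\ref{prop:gen} with $X=\RG'$.\qed
\end{proof}

\section*{Conclusion}

Local monitorability of the $\PGd\cap\PFs$ sets of $\Gamma$-infinite
traces comes down to the argument for $\omega$-words, once a fixed tour is
inserted after each step. Over a connected alphabet the same argument
applies to every set of traces that contains all executions repeating a
given tour infinitely often. Over disconnected alphabets, the statement
can fail if the traces are not required to be connected. We have not
revisited the characterization by deterministic B\"uchi automata
in~\cite[Thm.~7]{DM12}. It would be interesting to know whether counting
the events of single processes simplifies that proof, too.

\begin{thebibliography}{9}

\bibitem{AM15}
S.~Abbes and J.~Mairesse.
Uniform and Bernoulli measures on the boundary of trace monoids.
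\emph{J. Combin. Theory Ser.~A}, 135:201--236, 2015. arXiv:1407.5879.

\bibitem{AMC20}
S.~Abbes, J.~Mairesse, and Y.-T.~Chen.
A spectral property for concurrent systems and some probabilistic
applications. arXiv:2003.03762, 2020.

\bibitem{DG09}
V.~Diekert and P.~Gastin.
Local safety and local liveness for distributed systems.
In \emph{Perspectives in Concurrency Theory}. Universities Press, 2009.

\bibitem{DL14}
V.~Diekert and M.~Leucker.
Topology, monitorable properties and runtime verification.
\emph{Theoret. Comput. Sci.}, 537:29--41, 2014.

\bibitem{DM12}
V.~Diekert and A.~Muscholl.
On distributed monitoring of asynchronous systems.
In \emph{WoLLIC 2012}, LNCS 7456, pages 70--84. Springer, 2012.
Statements are numbered as in arXiv:1208.2125.

\bibitem{DMW15}
V.~Diekert, A.~Muscholl, and I.~Walukiewicz.
A note on monitors and B\"uchi automata. arXiv:1507.01020, 2015.

\bibitem{DR95}
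V.~Diekert and G.~Rozenberg, editors.
\emph{The Book of Traces}. World Scientific, 1995.

\bibitem{PZ06}
A.~Pnueli and A.~Zaks.
PSL model checking and run-time verification via testers.
In \emph{FM 2006}, LNCS 4085, pages 573--586. Springer, 2006.

\end{thebibliography}
\end{document}
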